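# Limits of power methods for the structured singular value

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Under mild nondegeneracy conditions, the power algorithm of Packard, Fan and Doyle has an equilibrium whose value is $\mu$. We ask whether that equilibrium can be made stable when the structure consists of $n$ nonrepeated complex scalar blocks. For $n\le3$ it is stable for almost every matrix. For $n\ge4$ it is unstable on an open set of matrices, and the same is true for every *regular* iteration scheme. Such a scheme is $C^1$ near the identity matrix, retains the equilibria of the algorithm, has no superfluous neutral directions at the identity, and converges on nearby real symmetric matrices at a rate comparable to that of the ordinary power method. Every reordering and damping of the algorithm is regular. For the original algorithm, and all large $n$ divisible by four, we also construct an open set of matrices on which *every* equilibrium is unstable, so that the iteration fails to converge from almost every starting point.

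## 2 Introduction

The algorithm of [PacFD] bounds $\mu$ from below by searching for a certain decomposition of the matrix. Its authors observed limit cycles, as well as a stable equilibrium with value below the spectral radius. They suggested that another scheme with the same equilibria, perhaps a reordering of theirs, might do better. The algorithm has since been developed in [PacD], put in continuous time to counter limit cycles [CheD], and extended in [YouD] and [MusBSH]. A different method, built on eigenvalue computations, appears in [GugRK]. For purely complex blocks we know of no earlier proof that the optimal equilibrium can be unstable on an open set, or that random restarts can fail with probability one. The NP-hardness of $\mu$ [TokO] does not decide such questions, which concern a fixed dimension.

This paper proves three limitations, all for scalar blocks.

- A stable equilibrium has value at least $|\det M|^{1/n}$. For $n\ge3$ the value can be nearly this small, and an arbitrarily small fraction of the spectral radius (Theorem 5.1).
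- For $n\ge 4$, every regular scheme (Definition 6.1) has only unstable optimal equilibria on some open set of matrices (Theorem 7.2). The number four is sharp (Theorem 5.2).
- For all large $n$ divisible by four, there is an open set of matrices on which the original algorithm almost never converges (Theorem 8.3).

The second result is in the spirit of McMullen's theorem on root-finding iterations [McM], though the proofs are unrelated. Its mechanism resembles the instability of gradient descent-ascent at local minimax points when the ratio of step sizes is fixed [JinNJ], [LiFDJ]. In that setting the Hessian can be chosen freely. Here it must come from a global maximizer in the definition of $\mu$, and it must defeat an arbitrary preconditioner.

## 3 Definitions

Throughout, $M\in\mathbf C^{n\times n}$, $n\ge2$, and the perturbations are the complex diagonal matrices. Products, moduli, exponentials, logarithms and inequalities of vectors are taken entrywise, and $\operatorname{sgn}a=a/|a|$. We have

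$$\mu(M)=\max_{\bar\sigma(\Delta)\le1}\rho(\Delta M)=\max\{\beta:\ |Mb|\ge\beta|b|\text{ for some }b\ne0\}.\tag{3.1}$$

In particular, $\mu$ is continuous. By [Doy], the first maximum is attained at a diagonal unitary matrix, and $\mu(M)\le\bar\sigma(DMD^{-1})$ for every positive diagonal $D$.

Given nonzero $r,s\ge0$ in $\mathbf R^n$ and angle vectors $\phi,\psi$, put

$$b=re^{i\psi},\qquad a=re^{i\phi},\qquad z=se^{i\phi},\qquad w=se^{i\psi}.\tag{3.2}$$

**Definition 3.1** The quadruple $(r,s,\phi,\psi)$ is a *weak decomposition* of $M$ if $Mb\in\mathbf Ca$ and $M^*z\in\mathbf Cw$. It is a *decomposition* if also $r,s>0$ and $Mb\neq0$. We identify quadruples that differ by rescaling $r$ or $s$, or by adding a constant to $\phi$ or $\psi$.

Suppose $r^Ts>0$ and $Mb\ne0$. Computing $z^*Mb$ in two ways shows that the two multipliers are complex conjugates. After adding a constant to $\phi$, we therefore have

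$$Mb=\beta a,\qquad M^*z=\beta w,\qquad \beta>0.\tag{3.3}$$

For scalar blocks, (3.2) and (3.3) are equations (7.5) of [PacFD]. We call $\beta$ the *value*. By (3.1), $\beta\le\mu(M)$, and a decomposition is *optimal* if equality holds.

We use [PacFD, Theorem 6.3] in the following form. If $\mu(M)>0$ is a simple eigenvalue of $QM$ for some diagonal unitary $Q$, and its left and right eigenvectors have no zero entry, then $M$ has an optimal decomposition.

The *power algorithm* repeats the assignments

$$a\leftarrow Mb,\qquad z\leftarrow|w|\operatorname{sgn}a,\qquad w\leftarrow M^*z,\qquad b\leftarrow|a|\operatorname{sgn}w.\tag{3.4}$$

Each vector is taken up to a nonzero complex factor, so no normalization is needed. The algorithm *converges* if the lines spanned by $b$ and $w$ converge. After one sweep, $b$ and $w$ have the same phases. The state is then $(r,s,\psi)$, which ranges over a manifold of dimension $3(n-1)$. The equilibria on this manifold are exactly the decompositions.

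For any iteration, an equilibrium with Jacobian $J$ is *stable* if $\rho(J)<1$ and *unstable* if $\rho(J)>1$.

## 4 Facts about the iteration

### 4.1 Linearization

Given a decomposition, let $D=\operatorname{diag}\sqrt{s/r}$ and $x=\sqrt{rs}$, and define the *normalized matrix*

$$\tilde M=\beta^{-1}\operatorname{diag}(e^{-i\phi})\,DMD^{-1}\operatorname{diag}(e^{i\psi}).\tag{4.1}$$

Then $\tilde Mx=\tilde M^*x=x$. Let $X$ be the restriction of $\tilde M$ to $x^\perp$.

**Lemma 4.1** The Jacobian of (3.4) at the decomposition is similar to the map $J:(p,q,\theta)\mapsto(p',q',\theta')$ on triples of real vectors in $x^\perp$ defined by

$$p'+i\chi=X(p+i\theta),\qquad q'+i\theta'=X^*(q+i\chi),\tag{4.2}$$

where $\chi$ is real.

**Proof:** Multiply $b,a,z,w$ by $e^{-i\psi}D$, $e^{-i\phi}D$, $e^{-i\phi}D^{-1}$, $e^{-i\psi}D^{-1}$ respectively. This carries the algorithm for $M$ to the algorithm for $\tilde M$, and all four equilibrium vectors become $x$. Take $b=x+p+i\theta$ and $w=x+q+i\theta$. To first order, a sweep gives $a=x+p'+i\chi$, then $z=x+q+i\chi$, then $w=x+q'+i\theta'$, and finally $b=x+p'+i\theta'$. ∎

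### 4.2 Unstable equilibria

**Lemma 4.2** Let $M$ be invertible, and suppose that every weak decomposition of $M$ is an unstable decomposition. Then all matrices near $M$ have the same property. For each of them, the starting pairs $(b,w)$ from which (3.4) converges form a null set.

**Proof:** The quadruples with $\|r\|=\|s\|=1$ form a compact set. Being a weak decomposition is a closed condition on the matrix and the quadruple, while positivity of $r,s$ and instability are open conditions. This proves the first claim.

If the lines of $b$ and $w$ converge, so do those of $a$ and $z$, because $M$ is invertible. Passing to a subsequence along which the phases converge, we see that the limit is a weak decomposition. It is therefore an unstable equilibrium.

A sweep is the composition of $(r,\psi)\mapsto(|a|,\arg a)$ and $(s,\arg a)\mapsto(|w|,\arg w)$, and both maps are local diffeomorphisms where defined. We now use the standard argument of [LeePPSJR]. By the center-stable manifold theorem [Shu, Theorem III.7], each unstable equilibrium has a neighborhood such that the orbits remaining in it lie on a submanifold of positive codimension. Countably many such neighborhoods cover the equilibria, and local diffeomorphisms pull null sets back to null sets. Finally, the first sweep factors through the submersion $(b,w)\mapsto(|b|,|w|,\arg b)$. ∎

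## 5 What stability guarantees

**Theorem 5.1** Every stable equilibrium of (3.4) has $\beta\ge|\det M|^{1/n}$. If $n=2$, it is optimal. If $n\ge3$ and $\epsilon>0$, there is a nonempty open set of matrices having a stable equilibrium with

$$\beta<(1+\epsilon)|\det M|^{1/n}\qquad\text{and}\qquad\beta<\epsilon\rho(M).$$

**Proof:** Each half of (4.2) has real determinant $|\det X|^2$. Hence

$$\det J=|\det X|^4=\big(|\det M|/\beta^n\big)^4,$$

which gives the bound. If $n=2$, then $X$ is a scalar of modulus less than one, so $\beta=\bar\sigma(DMD^{-1})\ge\mu(M)$.

For $n\ge3$, let $\mathbf 1$ be the vector of ones. Choose a real orthonormal basis of $\mathbf 1^\perp$ whose first two members have nonzero first entries. In this basis let

$$B=\begin{bmatrix}0&K\\ \gamma/K&0\end{bmatrix}\oplus\sqrt\gamma\,I_{n-3},\qquad0<\gamma<1,$$

and put $M=\mathbf 1\mathbf 1^T/n+iB$. Then $a=b=z=w=\mathbf 1$ is a decomposition of value 1, and

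$$J(p,q,\theta)=(-B\theta,\ B^TBp,\ -B^Tq).$$

Since $B^2=\gamma I$, we get $J^3=\gamma^2I$. The equilibrium is thus stable for every $K$.

Now $|\det M|=\gamma^{(n-1)/2}$, while $\mu(M)\ge|M_{11}|\to\infty$ as $K\to\infty$. Take $\gamma$ near 1 and $K$ large, and replace $M$ by $QM$, with $Q$ diagonal unitary and $\rho(QM)=\mu(M)$. A stable equilibrium persists under small changes of the matrix, which gives the open set. ∎

With at most three blocks, the correct answer is at least among the stable equilibria.

**Theorem 5.2** If $n\le3$, then for almost every $M$ the algorithm (3.4) has a stable optimal equilibrium.

**Proof:** Among invertible matrices, those with a multiple largest singular value form a semialgebraic set of real codimension 3. Those with a simple largest singular value whose singular vectors satisfy $u_j=v_j=0$ for some $j$ form a set of codimension 4. The scalings $D$ have $n-1\le2$ effective parameters. Hence almost every $M$ is invertible, has no zero entry, and has no scaling in either set.

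For such an $M$, the function $\bar\sigma(DMD^{-1})$ attains its minimum $\beta$ and is differentiable there. Its derivative in $\log D_{jj}$ is $\beta(|u_j|^2-|v_j|^2)$, so $|u|=|v|>0$. Thus $a=z=u$, $b=w=v$ is a decomposition of $DMD^{-1}$ with value $\beta\ge\mu(M)$. It gives an optimal decomposition of $M$ with $\|X\|<1$.

The first half of (4.2) strictly decreases the norm unless $p=\theta=0$. In that case the second half does so unless $q=0$. Therefore $\|J\|<1$. ∎

## 6 General iteration schemes

We now allow any smooth iteration that has the decompositions among its equilibria. Only its behavior near $M=I$ and $a=b=z=w=\mathbf 1$ will matter.

### 6.1 Regular schemes

Let $V=\{v\in\mathbf R^n:\mathbf 1^Tv=0\}$, let $V_{\mathbf C}$ be its complexification, and let $P$ be the orthogonal projection onto $V_{\mathbf C}$. Writing $r=e^p$ and $s=e^q$ in (3.2), we describe a quadruple by $y=(p,q,\phi,\psi)\in V^4$. Near $(M,y)=(I,0)$, it is a decomposition exactly when

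$$R_1=P\log(Mb)-(p+i\phi),\qquad R_2=P\log(M^*z)-(q+i\psi)\tag{6.1}$$

both vanish. For an operator $X$ on $V_{\mathbf C}$, put $M_X=\mathbf 1\mathbf 1^T/n+XP$. This matrix has the decomposition $y=0$, of value 1.

**Definition 6.1** A *scheme* is an iteration $\omega\leftarrow F(M,\omega)$ on states $\omega=(y,h)\in V^4\times\mathbf R^l$, where $F$ is $C^1$ near $(I,0)$ and fixes $(y,0)$ whenever $y$ is a decomposition of $M$. Let $J(X)$ be its Jacobian in $\omega$ at $(M_X,0)$. The scheme is *regular* if the following hold.

1. The eigenvalue 1 of $J(I)$ has algebraic multiplicity $3(n-1)$.
2. There are $C,c>0$ such that $\|J(X)^k\|\le C\|X\|^{ck}$ for all $k\ge0$ and all real symmetric $X$ near $I$ with $\|X\|<1$.

The vector $h$ holds any auxiliary variables or memory, measured from their equilibrium values. There is no restriction on how $F$ uses the entries of $M$.

Every $y$ with $\phi=\psi$ is a decomposition of $I$, so the multiplicity in condition 1 is the least possible. In condition 2, $M_X$ is positive definite, and the ordinary power method contracts errors by $\|X\|$ per step. The scheme may be slower than that by any constant factor.

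**Lemma 6.2** Perform the four assignments (3.4) once each per sweep, in any fixed order. Let each be damped, so that the logarithm of the vector moves a fixed fraction $\gamma_j\in(0,1]$ of the way to its assigned value. The resulting scheme is regular.

**Proof:** The state consists of the projected logarithms of $a,b,z,w$. Read $y$ from $b$ and $z$, and let $h$ be the deviation of the other two logarithms from (3.2).

For real symmetric $X$, the Jacobian splits along the eigenvectors of $X$. For each eigenvalue $\nu\in(0,1]$ it splits further into three loops: the moduli of $a,b$, the moduli of $z,w$, and the four phases. In a loop, each variable is averaged with its predecessor, and the predecessor is multiplied by $\nu$ in the assignments to $a$ and $w$.

If $\nu=1$, the matrix of a loop is stochastic and fixes only constant vectors, so its eigenvalue 1 is simple. This is condition 1. If $\nu<1$, the matrix is nonnegative, and the row sums of its fourth power are at most $1-(\min_j\gamma_j)^4(1-\nu)$. This gives condition 2. ∎

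### 6.2 Behavior near the identity

For an operator $N$ on $V_{\mathbf C}$, define a real symmetric operator $H(N)$ on triples $e=(p,q,\theta)\in V^3$ by

$$e^TH(N)e=2\operatorname{Re}\,(q+i\theta)^*N(p+i\theta).\tag{6.2}$$

Explicitly,

$$H(N)e=\Big(\operatorname{Re}N^*(q+i\theta),\ \operatorname{Re}N(p+i\theta),\ \operatorname{Im}\big[N(p+i\theta)+N^*(q+i\theta)\big]\Big).\tag{6.3}$$

To first order, regular schemes differ from one another only by a constant preconditioner applied to $H(N)$.

**Lemma 6.3** For each regular scheme there is an invertible real operator $G$ on $V^3$ with the following properties.

(a) If $X_\epsilon=I+\epsilon N+o(\epsilon)$ as $\epsilon\downarrow0$, then $J(X_\epsilon)$ has an invariant subspace on which it is similar to $I+\epsilon GH(N)+o(\epsilon)$.

(b) If $N$ is real symmetric and negative semidefinite, then $e^{tGH(N)}$ is bounded for $t\ge0$.

**Proof:** The map $\hat R=(R_1,R_2,h)$ is a submersion in $(M,\omega)$ at $(I,0)$, because $\dot M\mapsto(P\dot M\mathbf 1,P\dot M^*\mathbf 1)$ is onto. Since $F-\omega$ vanishes on its zero set, Hadamard's lemma gives $F-\omega=\Gamma(M,\omega)\hat R$ with $\Gamma$ continuous. At a zero of $\hat R$ we then have $J-I=\Gamma\,\partial_\omega\hat R$.

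Put $\psi=\theta+\delta$ and $\phi=\theta-\delta$. At $(M_{X_\epsilon},0)$ the linearizations of $R_1$ and $R_2$ are, up to $o(\epsilon)$,

$$2i\delta+\epsilon N(p+i\psi)\qquad\text{and}\qquad-2i\delta+\epsilon N^*(q+i\phi).$$

Group the variables as $(p,q,\theta)$ and $(\delta,h)$. Group the components of $\hat R$ as $(\operatorname{Re}R_2,\operatorname{Re}R_1,\operatorname{Im}(R_1+R_2))$ and $(\operatorname{Im}(R_1-R_2)/4,\,h)$. For some operator $H'$ depending on $N$,

$$J(X_\epsilon)-I=\left(\begin{bmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{21}&\Gamma_{22}\end{bmatrix}+o(1)\right)\begin{bmatrix}\epsilon H(N)+o(\epsilon)&O(\epsilon)\\ \epsilon H'+o(\epsilon)&I+O(\epsilon)\end{bmatrix},$$

where the $\Gamma_{jk}$ are evaluated at $(I,0)$. Setting $\epsilon=0$, we see from condition 1 that $\Gamma_{22}$ is invertible.

The spectral subspace for the eigenvalues near 1 is therefore the graph of an operator $W_\epsilon\to0$ on $V^3$. Invariance of this graph gives

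$$W_\epsilon=-\epsilon\big(\Gamma_{22}^{-1}\Gamma_{21}H(N)+H'\big)+o(\epsilon).$$

Substituting in the first block row proves (a), with $G=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$.

Now let $N$ be real symmetric and negative definite. Apply condition 2 with $X=I+\epsilon N$ and $k=\lfloor t/\epsilon\rfloor$, and let $\epsilon\downarrow0$. This gives

$$\|e^{tGH(N)}\|\le C'e^{ct\lambda_{\max}(N)},$$

with $C'$ independent of $N$. The case $N=-I$ shows that $G$ is invertible, and (b) follows by continuity. ∎

**Lemma 6.4** Let $E=G^{-1}$, and let $u\in V$ be a unit vector. There is an $e=(p,q,\theta)$, with $p,q,\theta\in\mathbf Ru$, such that $e^TEe<0$.

**Proof:** Let $U=(\mathbf Ru)^3$, let $\Pi$ be the orthogonal projection onto $U$, and let $E_U=\Pi E|_U$. Put $H_0=H(uu^T-I)$ and $H_1=H(-uu^T)$. By (6.3), $\ker H_0=U$ and

$$H_1|_U=-\begin{bmatrix}0&1&0\\1&0&0\\0&0&2\end{bmatrix},\qquad\det H_1|_U=2.$$

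By Lemma 6.3(b), the zero eigenvalue of $GH_0$ is semisimple, so $V^3=U\oplus GU^\perp$. It follows that $E_U$ is invertible, and that the spectral projection onto $U$ is $E_U^{-1}\Pi E$. By first-order perturbation theory [Kat], the three small eigenvalues of $G(H_0+tH_1)$ are $t\lambda+o(t)$, where $\lambda$ runs over the eigenvalues of $E_U^{-1}H_1|_U$.

Suppose that $e^TEe\ge0$ on $U$. Then every real eigenvalue of $E_U$ is positive, so $\det E_U>0$. The real $3\times3$ matrix $E_U^{-1}H_1|_U$ then has positive determinant, and hence a positive eigenvalue. For small $t>0$ this contradicts Lemma 6.3(b). ∎

For the original algorithm, $e^TEe=2p^Tq+\|\theta\|^2$. Lemma 6.4 says that no regular redesign can remove the negative directions of this form.

## 7 Instability of the optimal equilibrium

We next build a global maximizer that is flat to second order along a prescribed direction. This is the step that needs four blocks. Let $g\in V$ be the projection of the last coordinate vector, so that $g^Tv=v_n$ for $v\in V_{\mathbf C}$.

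**Lemma 7.1** Let $n\ge4$. Let $p,\theta\in V$, with $\theta_1,\theta_2,\theta_3$ distinct, and let $q=p+\kappa g$ with $\kappa$ real. There are a unit vector $\tau\in V$ and an operator $Z$ on $V_{\mathbf C}$ such that

(a) $Z(-i\tau)=p+i\theta$ and $Z^*(i\tau)=q+i\theta$;

(b) if $v\in V$ and $\operatorname{Re}v^TZv=0$, then $v\in\mathbf R\tau$;

(c) if $v\in V_{\mathbf C}$, $c\in\mathbf C$, and $\operatorname{Re}\big[\bar v_j((Zv)_j+c)\big]\ge0$ for every $j$, then $v=0$.

**Proof:** Let $\tau$ be the unit vector along

$$(\theta_2-\theta_3,\ \theta_3-\theta_1,\ \theta_1-\theta_2,\ 0,\dots,0).$$

Then $\tau\in V$, $\tau^T\theta=0$ and $\tau_n=0$. Because $\tau^T\theta=0$, there is a Hermitian $Y$ on $V_{\mathbf C}$ with $Y\tau=(p+q)/2+i\theta$. For a constant $K\ge1$, to be chosen later, put

$$Z=iY-(I-\tau\tau^T)-\frac{i\kappa}2(g\tau^T-\tau g^T)-Kgg^T.\tag{7.1}$$

All terms except the first are Hermitian. We find $Z\tau=ip-\theta$ and $Z^*\tau=-iq+\theta$, which is (a). For $v=\xi\tau+\eta$ with $\eta\perp\tau$,

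$$\operatorname{Re}v^*Zv=-\|\eta\|^2-K|\eta_n|^2+\kappa\operatorname{Im}(\bar\eta_n\xi).\tag{7.2}$$

This gives (b).

For (c), suppose that $v\neq0$ and that all the numbers $\alpha_j=\operatorname{Re}[\bar v_j((Zv)_j+c)]$ are nonnegative. Their sum is (7.2), so $\xi\ne0$, and we may scale $(v,c)$ to make $\xi=1$. Then

$$\|\eta\|^2+K|\eta_n|^2\le|\kappa|\,|\operatorname{Im}\eta_n|,\qquad0\le\alpha_j\le|\kappa|\,|\eta_n|.\tag{7.3}$$

In particular, $\|\eta\|\le|\kappa|$ and $K|\eta_n|\le|\kappa|$. Below, all implied constants are independent of $K$, $v$ and $c$.

Put $c'=c+K\eta_n/n$. For $j<n$, equation (7.1) gives $(Zv)_j+c=ip_j-\theta_j+c'+O(\|\eta\|)$. Since $\alpha_j=O(\|\eta\|)$, we obtain

$$\tau_j(\operatorname{Re}c'-\theta_j)+\operatorname{Re}(\bar\eta_jc')=O(\|\eta\|),\qquad j<n.\tag{7.4}$$

Multiply by $\tau_j$ and sum. Since $\tau_n=0$ and $\eta\perp\tau$, this shows that $\operatorname{Re}c'=O(1)$. Next divide (7.4) by $\tau_j$ for $j=1,2$, and subtract. Since $\theta_1\ne\theta_2$,

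$$1=O\big((1+|\operatorname{Im}c'|)\,\|\eta\|\big).\tag{7.5}$$

In particular, $\eta\ne0$.

For the last coordinate, $(Zv)_n+c=c'+O(1)$, so $\alpha_n=\operatorname{Im}c'\operatorname{Im}\eta_n+O(|\eta_n|)$. With the bound on $\alpha_n$ in (7.3), this gives

$$(1+|\operatorname{Im}c'|)\,|\operatorname{Im}\eta_n|=O(|\eta_n|).\tag{7.6}$$

Together, (7.5) and (7.6) imply $|\operatorname{Im}\eta_n|=O(|\eta_n|\,\|\eta\|)$. By (7.3), there is now a constant $C$, independent of $K$, with

$$\|\eta\|^2+K|\eta_n|^2\le C|\eta_n|\,\|\eta\|.$$

For $K>C^2/4$ this forces $\eta=0$, a contradiction. ∎

We can now prove the main theorem.

**Theorem 7.2** Let $n\ge4$, and fix any regular scheme. Every neighborhood of $I$ contains a nonempty open set of matrices $M$ such that $M$ has an optimal decomposition, and every optimal decomposition of $M$ is an unstable equilibrium of the scheme.

**Proof:** Apply Lemma 6.4 with $u=g/\|g\|$ to obtain $e=(p,q,\theta)$ with $e^TEe<0$ and $q-p\in\mathbf Rg$. Perturb $\theta$ within $V$ so that its first three entries are distinct and the inequality still holds. Take $Z$ and $\tau$ from Lemma 7.1.

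For $t\ge0$, the operator $Z-tI$ also has property (c). In particular it is invertible. Put $N_t=(Z-tI)^{-1}$.

*The kernel of $H(N_0)$.* By (6.3), a triple $(p',q',\theta')$ lies in this kernel exactly when, for some $v\in V$,

$$p'+i\theta'=Z(-iv),\qquad q'+i\theta'=Z^*(iv).$$

Comparing imaginary parts gives $\operatorname{Re}(Z+Z^*)v=0$, so $v\in\mathbf R\tau$ by (b). By (a), the kernel is $\mathbf Re$.

*An unstable eigenvalue.* The zero eigenvalue of $GH(N_0)$ has right eigenvector $e$ and left eigenvector $e^TE$. It is simple, since $e^TEe\ne0$. The derivative of $N_t$ at $t=0$ is $N_0^2$, so the corresponding eigenvalue of $GH(N_t)$ has derivative

$$\frac{e^TH(N_0^2)e}{e^TEe}=\frac{2\operatorname{Re}\,(i\tau)^*(-i\tau)}{e^TEe}=\frac{-2}{e^TEe}>0.$$

Fix a small $t>0$, so that $GH(N_t)$ has a positive eigenvalue, and put

$$X=\Big(I+\frac\epsilon2N_t\Big)\Big(I-\frac\epsilon2N_t\Big)^{-1},\qquad M=M_X.\tag{7.7}$$

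By Lemma 6.3(a), $\rho(J(X))>1$ for all small $\epsilon>0$. Also $M\to I$ as $\epsilon\downarrow0$. Fix a small $\epsilon$.

*Optimality.* Every $b\in\mathbf C^n$ can be written as $b=f-\epsilon v/2$, with $v\in V_{\mathbf C}$ and $f=(Z-tI)v+c\mathbf 1$. Then $Mb=f+\epsilon v/2$, and

$$|(Mb)_j|^2-|b_j|^2=2\epsilon\operatorname{Re}(\bar v_jf_j).$$

By (c), $|Mb|\ge|b|$ holds only for $b\in\mathbf C\mathbf 1$. Hence $\mu(M)=1$ by (3.1).

Moreover, any solution of (3.2) and (3.3) with $\beta=1$ has $a=b\in\mathbf C\mathbf 1$, even if zero entries are allowed in $r$ and $s$. Then $z=w=M^*z$. Since $X-I$ is invertible, $z\in\mathbf C\mathbf 1$ as well. So the only such solution is $y=0$.

*Openness.* By compactness and the continuity of $\mu$, all optimal decompositions of $M'$ tend to $y=0$ as $M'\to M$. They are unstable for $M'$ near $M$, because the Jacobian is continuous.

To see that one exists, choose a diagonal unitary $Q$ such that $\mu(M')$ is an eigenvalue of $QM'$. Any limit of such matrices $Q$ satisfies $QMb=b$ for some $b\ne0$. This forces $b\in\mathbf C\mathbf 1$ and $Q=I$. For $M'$ near $M$, the eigenvalue is therefore simple and its eigenvectors are near $\mathbf 1$, so [PacFD, Theorem 6.3] applies. ∎

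**Remarks:** By Theorem 5.2 and Lemma 6.2, the conclusion fails for $n\le3$. The threshold is the same as that for exactness of the upper bound [Doy], [PacD].

Condition 2 cannot simply be dropped. Gradient descent on $\|R_1\|^2+\|R_2\|^2$ with a small step satisfies condition 1, and it makes no decomposition near $(I,0)$ unstable. However, it does not distinguish large values from small ones, and its rate on symmetric matrices is quadratic in the spectral gap.

## 8 Matrices with no stable equilibrium

Theorem 7.2 leaves open the possibility of convergence to a smaller value. We now exclude this for the original algorithm in higher dimensions. For $S\in\mathbf C^{4\times4}$ and $d\ge2$, let

$$M_d(S)=\begin{bmatrix}0&&&S\\ I_4&0&&\\ &\ddots&\ddots&\\ &&I_4&0\end{bmatrix}\in\mathbf C^{4d\times4d}.\tag{8.1}$$

The identity blocks delay the moduli in the iteration but not the phases.

### 8.1 Two lemmas

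At a decomposition of $S$, write the operator of Section 4.1 as $X=A+iB$, with $A$ and $B$ real, and put

$$T(\zeta)=A-\zeta B(I-\zeta A)^{-1}B.$$

Call the decomposition *contractive* if $\|A\|\le1$ and $\|T(\zeta)\|\le1$ for all real $\zeta\in(-1,1)$.

**Lemma 8.1** If a decomposition is not contractive, then for all large $d$ there is a $\lambda$ with $|\lambda|>1$ that is an eigenvalue of $T(\lambda^{-d})^TT(\lambda^{-d})$.

**Proof:** If $\|A\|>1$, choose $1<\lambda_0<\|A\|^2<\lambda_1$. For large $d$, the function $\|T(\lambda^{-d})\|^2-\lambda$ changes sign on $[\lambda_0,\lambda_1]$, and any of its zeros will do.

Otherwise $T$ is analytic in the unit disc, and $\|T(\zeta_0)\|>1$ for some real $\zeta_0$. By Rellich's theorem [Kat], $T^TT$ has a real analytic eigenvalue $k(\zeta)$ on $(-1,1)$ with $k(\zeta_0)>1\ge k(0)$. Choose $\zeta_1$ with $k(\zeta_1)=1$. On a small complex disc about $\zeta_1$, the function $k$ extends to a nonconstant, zero-free eigenvalue of $T^TT$. Remove the origin from this disc if it lies there.

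The functions $\zeta k(\zeta)^d$ omit the value 0. They tend to 0 on one nonempty open subset and to $\infty$ on another, so no subsequence forms a normal family. By Montel's theorem, all but finitely many take the value 1. At a point where $\zeta k(\zeta)^d=1$, take $\lambda=k(\zeta)$. Then $\lambda^{-d}=\zeta$, so $|\lambda|>1$. ∎

**Lemma 8.2** Almost every $S\in\mathbf C^{4\times4}$ with $S^T=-S$ is invertible and has only finitely many weak decompositions. All of them are decompositions, and none is contractive.

**Proof:** Dimensions below are real dimensions of semialgebraic sets [BocCR]. The space of skew-symmetric matrices has dimension 12. We may assume that $S$ is invertible, and that its $2\times2$ submatrices with disjoint row and column sets are invertible.

A weak decomposition with $r^Ts=0$ would have $r$ or $s$ supported on at most two indices, which would make one of those submatrices singular. Hence $r^Ts>0$, and (3.3) holds.

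*A parametrization.* Put

$$\Omega=\operatorname{diag}e^{i(\phi-\psi)/2},\quad S'=\beta^{-1}\Omega^{-1}S\Omega^{-1},\quad f=re^{i(\phi+\psi)/2},\quad f'=se^{-i(\phi+\psi)/2}.$$

The matrix $S'$ is skew-symmetric, and (3.3) becomes $S'f=f$ and $S'f'=-f'$. Consequently

$$f^Tf=f'^Tf'=0,\qquad f_jf'_j\ge0,\qquad f^Tf'>0.\tag{8.2}$$

The plane spanned by $f,f'$ and its complement for the bilinear form $v^Tv'$ are both invariant under $S'$. Thus

$$S=\beta\,\Omega\left(\frac{ff'^T-f'f^T}{f^Tf'}+\gamma W\right)\Omega,\qquad\gamma\in\mathbf C.\tag{8.3}$$

Here $W$ is the skew-symmetric matrix, unique up to sign, that annihilates $f,f'$ and has eigenvalues $\pm1$ on the complement.

*Counting dimensions.* Let $\Lambda$ be the set of pairs of complex lines having representatives that satisfy (8.2). Call a pair *exceptional* if

1. $f$ or $f'$ has a zero entry, or
2. the numbers $f_j^2$ lie on at most two real lines through 0, or
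3. $|f'|$ is proportional to $|f|$.

We claim that $\dim\Lambda\le5$, and that the exceptional pairs have dimension at most 4. The projective quadric $f^Tf=0$ has dimension 4.

If $f$ has no zero entry, then $f'_j=\rho_j\bar f_j$, with $\rho_j\ge0$ and $\sum\rho_j^2f_j^2=0$. This leaves at most one parameter for the line of $f'$, or two when the $f_j^2$ all lie on one real line. The lines $f$ of this last kind have dimension 2. If the $f_j^2$ occupy exactly two real lines, the sum on each line vanishes. Then $f^2=(1,-1,c,-c)$ up to order and scale, which is again a family of dimension 2. In case 3, the line of $f'$ is determined by $f$.

If $f$ has exactly one zero entry, it lies on a conic, of dimension 2. Three entries of $f'$ then have prescribed phases and determine the fourth up to sign, which leaves two more parameters. If $f$ has two zero entries, there are finitely many choices for its line. Three zero entries are impossible. Zero entries of $f'$ are handled symmetrically, and the claim follows.

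The parameters in (8.3) therefore have dimension at most $5+2+4+1=12$. So almost every $S$ has finitely many representations (8.3), and none with an exceptional pair. To finish, it is enough to show that for each nonexceptional pair, the set of $\gamma$ giving a contractive decomposition has empty interior. The contractive parameters then have dimension at most 11.

*Contractivity.* Fix a nonexceptional pair, and put $x=\sqrt{ff'}$ and $t=f'/f$. The normalized matrix (4.1) is $\operatorname{diag}(x/f)\,S'\operatorname{diag}(f/x)$. It follows that

$$Xu=-u,\qquad X^*v=-v,\qquad\text{where } u=xt,\quad v=x/\bar t.$$

These eigenvalues are simple when $\gamma\ne\pm1$. We have $u_j=|t_j|^2v_j$ and $\arg v_j=-\arg f_j^2$. Hence the $|t_j|$ are not all equal, and the $v_j$ occupy at least three real lines.

Suppose the decomposition is contractive for all $\gamma$ in an open set, and choose $\gamma_0\ne\pm1$ in that set. We first show that $I+A(\gamma_0)$ is invertible. Otherwise $A(\gamma_0)\xi=-\xi$ for some real unit vector $\xi\perp x$. The real affine map $\gamma\mapsto A(\gamma)\xi$ stays in the unit ball near $\gamma_0$ and meets the sphere at $\gamma_0$, so it is constant. This means that $W(f\xi/x)=0$. Thus $\xi$ lies in the span of $x$ and $u$, and so in $\mathbf Cu$. But $u$ is not a multiple of a real vector.

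At $\gamma_0$, the operator $T_1=T(-1)=A+B(I+A)^{-1}B$ is therefore defined, and it is a contraction. Eliminating the real parts from the eigenvector equations for $X$ and $X^*$ gives

$$\ker(I+T_1)=\{\operatorname{Im}(cu):c\in\mathbf C\},\qquad\ker(I+T_1^T)=\{\operatorname{Im}(cv):c\in\mathbf C\}.$$

For a contraction these kernels coincide. Hence there is a real linear map $L:\mathbf C\to\mathbf C$ with $Lv_j=u_j=|t_j|^2v_j$ for every $j$. It has at least three eigenlines, so it is scalar. Then all the $|t_j|$ are equal, a contradiction. ∎

### 8.2 Failure of convergence

**Theorem 8.3** For almost every skew-symmetric $S\in\mathbf C^{4\times4}$ there is a $d_0$ with the following property. For each $d\ge d_0$, the matrix $M_d(S)$ has a neighborhood in $\mathbf C^{4d\times4d}$ on which every equilibrium of (3.4) is unstable. For each matrix in this neighborhood, the algorithm fails to converge from almost every starting pair $(b,w)$.

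**Proof:** Take $S$ as in Lemma 8.2. Partition vectors into $d$ blocks of length four, indexed by superscripts. In a weak decomposition of $M_d(S)$, the identity blocks make all the $r^j$ positive multiples of one another, and likewise all the $s^j$. The quadruple $(r^d,s^1,\phi^1,\psi^d)$ is a weak decomposition of $S$. Hence $r,s>0$, and we have a decomposition of $M_d(S)$.

If its value is $\beta$, then

$$r^j=\beta r^{j+1},\qquad s^{j+1}=\beta s^j,\qquad\phi^{j+1}=\psi^j\qquad(j<d).$$

The decomposition of $S$ has value $\beta^d$, and the normalized matrix of $M_d(S)$ is $M_d(\tilde S)$.

We look for an eigenvector of (4.2), with eigenvalue $\lambda$, of the form

$$p^j=\lambda^{d-j}p,\qquad q^j=\lambda^{j-1}q,\qquad\theta^d=\theta,\qquad\theta^j=0\quad(j<d).$$

Here $p,q,\theta$ lie in the complexified space on which $A$ and $B$ act. The eigenvector equations reduce to

$$\begin{aligned}\lambda^dp&=Ap-B\theta,&\qquad\chi&=Bp+A\theta,\\ \lambda^dq&=A^Tq+B^T\chi,&\lambda\theta&=-B^Tq+A^T\chi.\end{aligned}$$

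Eliminating $p$ and $q$ leaves $\lambda\theta=T(\lambda^{-d})^TT(\lambda^{-d})\theta$. By Lemmas 8.1 and 8.2, this has a nonzero solution with $|\lambda|>1$ for all large $d$. One $d_0$ serves for all the finitely many decompositions of $S$. Since $M_d(S)$ is invertible, Lemma 4.2 completes the proof. ∎

## 9 Conclusions

For scalar blocks, a regular scheme can have a stable optimal equilibrium for almost every matrix exactly when $n\le3$. In particular, reordering or damping the power algorithm cannot achieve this with four or more blocks. On the open sets of Theorem 8.3, restarting the original algorithm from points drawn from any density fails to produce convergence with probability one.

The results have limits. Theorem 7.2 concerns stability and gives no bound on the loss in value. It does not cover methods that adapt their step size during the run, or that are not smooth at the identity, such as those that compute exact eigenvectors. Theorem 8.3 gives no numerical value for $d_0$. It says nothing about a particular deterministic starting vector, or about bounds $\rho(QM)$ extracted from unconverged iterates. We do not know whether all equilibria can be unstable on an open set already for $n=4$.
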